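# NONERGODIC LOWER BOUNDS FOR THE ACCELERATED STOCHASTIC PEACEMAN-RACHFORD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Accelerated Stochastic Peaceman-Rachford Splitting Method (AS-PRSM) of Bai, Bian, Chang and Du solves its smooth subproblem by a warm-started accelerated inner loop and has an $O(1/T)$ ergodic rate. We study how much of this guarantee survives without averaging. All results use exact gradients, a fixed proximal matrix and a fixed total inner stepsize, and the hard instances have dimension growing with $T$. The lower bounds involve a time scale $K$, which equals the inner-loop length when the inner stepsize is maximal and the proximal matrix has a sufficiently small eigenvalue. First, for $T\ll K$, every history of objective errors that meets the known bound on their sum is approximately attained. So the ergodic constant is asymptotically exact, and the last iterate can be $T$ times worse than the ergodic bound. Second, if $K$ exceeds a constant and the proximal matrix has one small and one large eigenvalue, the worst-case constraint violation of the last iterate is $\Omega((1+T/K)^{-(1-\epsilon)/2})$ for all $T$, with $\epsilon>0$. The $O(T^{-1/2})$ nonergodic rate of ADMM is therefore lost, even if the number of inner steps tends to infinity. Finally, for inner loops of constant length we prove a polynomial nonergodic upper bound.

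**Key words.** convex optimization, Peaceman-Rachford method, accelerated inner loop, last iterate, lower complexity bound

**AMS subject classifications.** 65K10, 65Y20, 90C25

## 1. Introduction.

Consider the separable convex problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y} f(x)+g(y)\qquad\text{s.t. } Ax+By=b, \tag{1.1}$$

where $f$ is an average of smooth convex losses, $g$ is closed, proper and convex, and $\mathcal X,\mathcal Y$ are closed convex sets.

The rates of the Alternating Direction Method of Multipliers (ADMM) with exactly solved subproblems are well understood. The objective error and the constraint violation are $O(1/T)$ at the average of the first $T$ iterates and $O(T^{-1/2})$ at the last iterate [5, 10]; see [6] for relaxed and linearized versions. Davis and Yin [5] improved the latter rate to $o(T^{-1/2})$ on each fixed problem and showed that the exponent is sharp. Recently, Chen et al. [4] obtained $\Omega(T^{-1/2})$ examples in fixed dimension.

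To avoid exact solves, Hager and Zhang [9] used an accelerated gradient loop inside ADMM. Bai, Hager and Zhang [3] developed its stochastic version, the **xsub** routine. Bai, Bian, Chang and Du [2] then combined **xsub** with a relaxed Peaceman-Rachford step and an indefinite proximal term to obtain AS-PRSM. For merely convex problems, the rates in [2, 3] are ergodic. It is natural to expect that AS-PRSM also inherits the nonergodic rate of ADMM, at least in the absence of noise.

We show that it does not. We use exact gradients, a fixed proximal matrix $\mathcal M$ and a fixed total inner stepsize. Let $K$ be the time scale in (2.2), and let $E$ be the initial energy in (2.3), which by [2] bounds the sum of all objective errors on our examples.

- For $T\ll K$, the errors $E\omega_1,\dots,E\omega_T$ are approximately attained for every probability vector $\omega$, even when $\mathcal M$ is a multiple of the identity (Theorem 3.2). In particular, the first $T-1$ iterates can be nearly optimal while the last has error nearly $E$.
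- If $K$ exceeds a constant and $\mathcal M$ has a small and a large eigenvalue, the last squared constraint violation can be of order $E(1+T/K)^{-1+\epsilon}$ for any prescribed $T$ (Theorem 3.3).
- With inner loops of constant length, the last constraint violation does decay polynomially (Theorem 4.1). For such loops, in the setting of Theorem 3.3, its worst-case exponent lies strictly between $0$ and $1/2$.

To our knowledge, no lower bound beyond $T^{-1/2}$ was known for these methods. The closest results concern accelerated methods without linear constraints. Attia and Koren [1] proved that nearby trajectories of Nesterov's method can separate exponentially fast, although both converge at the usual rate. Fercoq and Qu [7] analyzed restarts from a convex combination of the output and the auxiliary point. Their contraction factor degenerates to one for the auxiliary point alone, which is the restart used by **xsub**.

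Several of our tools are borrowed. Prescribing a trajectory and then interpolating a function follows [8, 12]. Using a fresh coordinate at each step goes back to [11]. Slow rotations are the hard instances of [4, 5]. The upper bound uses Widman's hole-filling device [13]. The new ingredient is a way to make **xsub** store energy outside its outputs, replenish it from the outer iteration, and release it at a chosen time.

Section 2 states the algorithm and two preliminary lemmas. Section 3 proves the lower bounds, Section 4 proves the upper bound, and Section 5 concludes. Throughout, $\|x\|_G^2=\langle x,Gx\rangle$, the vectors $e_0,e_1,\dots$ are coordinate vectors, and "$\nu$-smooth" means having a $\nu$-Lipschitz gradient.

## 2. Algorithm and Preliminaries.

For an inner loop of length $m_k$, put

$$\alpha_t=\frac{2t}{m_k(m_k+1)},\qquad \sigma_t=\sum_{i=1}^t\alpha_i,$$

so that $\sigma_{m_k}=1$. For any sequence $z_0,\dots,z_{m_k}$, define

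$$\bar z_t=\frac1{\sigma_t}\sum_{i=1}^t\alpha_iz_i,\qquad \hat z_t=\bar z_t-\frac{\alpha_t}{\sigma_t}(z_t-z_{t-1}).$$

The point $\hat z_t$ is a convex combination of $z_0,\dots,z_{t-1}$, and

$$\hat z_{t+1}-\hat z_t=\frac{\alpha_{t+1}}{\sigma_{t+1}}(z_t-\bar z_t)+\frac{\alpha_t}{\sigma_t}(z_t-z_{t-1}). \tag{2.1}$$

---

**Alg. 2.1:** AS-PRSM [2] with exact gradients

**Parameters:** $\beta,\gamma>0$, $\ \rho\in(0,2)$, $\ \chi>\frac{2+\rho}{4}\beta\|B\|^2$, $\ \mathcal D:=\mathcal M-\beta A^{\mathsf T}A\succeq0$.

**Initialization:** $x^0\in\mathcal X$, $y^0\in\mathcal Y$, $\lambda^0$, and $\breve x^0=x^0$.

**For** $k=0,1,\dots$

1. Set $h^k=-A^{\mathsf T}[\lambda^k-\beta(Ax^k+By^k-b)]$ and $z_0=\breve x^k$.
2. (**xsub**) For $t=1,\dots,m_k$, compute
$$z_t=\arg\min_{x\in\mathcal X}\Big\{\langle\nabla f(\hat z_t)+h^k,x\rangle+\frac{\gamma}{2\alpha_t}\|x-z_{t-1}\|^2+\frac12\|x-x^k\|_{\mathcal M}^2\Big\}.$$
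Return $x^{k+1}=\bar z_{m_k}$ and $\breve x^{k+1}=z_{m_k}$.
3. Set $\lambda'=\lambda^k-\rho\beta(Ax^{k+1}+By^k-b)$.
4. Set $y^{k+1}=\arg\min_{y\in\mathcal Y}\{g(y)-\langle\lambda',By\rangle+\frac\chi2\|y-y^k\|^2\}$.
5. Set $\lambda^{k+1}=\lambda'-\beta B(y^{k+1}-y^k)$.

---

ASSUMPTION 2.1. *Problem (1.1) has a saddle point, and $f$ is $\nu$-smooth.*

ASSUMPTION 2.2. *The lengths $m_k\ge m$ are fixed in advance, and $\gamma m(m+1)\ge8\nu$.*

Both assumptions are in force throughout. Three comments are in order.

(i) This is Algorithm 2.1 of [2] with $\mathcal H=I$, $\mathcal M_k=\mathcal M$ and $\eta_km_k(m_k+1)=c_1:=4/\gamma$. Our $\rho$ and $\chi$ are their $\alpha+s$ and $\sigma\tau$, and Assumption 2.2 is their condition $\eta_k\le1/(2\nu)$. Constant loops are covered, as is the growing schedule [2, (3.21)] with $c_2=1/(2\nu)$ and $c_1\le m(m+1)/(2\nu)$.

(ii) The gradients in [2] are exact when all losses coincide and no correction vector is added. So our lower bounds apply to the stochastic method for every sample size.

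(iii) With $\mu_0\ge0$ the smallest eigenvalue of $\mathcal M$, define

$$K=\min\{m,\ \nu/\gamma,\ \gamma/\mu_0\}. \tag{2.2}$$

If $m\ge7$, $\gamma m(m+1)=8\nu$ and $\mu_0\le\gamma/m$, then $K=m$.

A *test problem* is an instance, together with a starting point, in which $\mathcal X$ is the whole space, $\mathcal Y=\{0\}$, $g=0$, $B=-I$, $b=0$, $\mathcal D\succeq0$ and $f\ge f(0)=0$. The origin is then a saddle point, $f(x^k)$ is the objective error, and $\|Ax^k\|$ is the constraint violation. Summing [2, Corollary 3.1] at the origin gives

$$\sum_{k\ge1}\Big(f(x^k)+\frac{(2-\rho)\beta}{2}\|Ax^k\|^2\Big)\le E:=\frac\gamma2\|x^0\|^2+\frac12\|x^0\|_{\mathcal D}^2+\frac{\|\lambda^0\|^2}{2\rho\beta}. \tag{2.3}$$

By convexity, the average of $T$ iterates has objective error at most $E/T$. Replacing $f$ by $a^2f(\cdot/a)$ and multiplying the starting point by $a$ preserves $\nu$ and multiplies every term of (2.3) by $a^2$.

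Divide $f,\mathcal M,\beta,\lambda$ by $\gamma$, and then replace $(A,\lambda)$ by $(\sqrt\beta A,\lambda/\sqrt\beta)$. This reduces to $\gamma=\beta=1$ without changing $K$, $f(x^k)/E$ or $\beta\|Ax^k\|^2/E$. *The lemmas and proofs of Sections 2 and 3 use this normalization.* On a test problem the algorithm becomes

$$z_t=z_{t-1}-\alpha_t\big[\nabla f(\hat z_t)+h^k+\mathcal M(z_t-x^k)\big],\qquad \lambda^{k+1}=\lambda^k-\rho Ax^{k+1}. \tag{2.4}$$

Put $\delta=3/K$. Then $\alpha_t\le\delta$, $\mu_0\le\delta$ and $\nu\ge3/\delta$.

LEMMA 2.1 ([12]). *Given finitely many triples $(x_i,g_i,f_i)$, there is a convex $\nu$-smooth function with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac1{2\nu}\|g_i-g_j\|^2\qquad\text{for all } i,j. \tag{2.5}$$

The next lemma steers one inner loop with two gradients. Let $\theta(\sigma)$ equal $0$ for $\sigma\le\frac12-\delta$, equal $1$ for $\sigma\ge\frac12+\delta$, and be affine in between. Put $\theta_t=\theta(\sigma_t)$, and define

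$$(\pi_1,\pi_2)(\sigma)=\begin{cases}\big(1-\frac{3\sigma}2,\ \frac\sigma2\big),&0\le\sigma\le\frac12,\\[2pt] \frac{1-\sigma}{2\sigma}\,\big(1-\sigma,\ 3\sigma-1\big),&\frac12\le\sigma\le1.\end{cases}$$

These functions are nonnegative and $C^1$, and both equal $\frac14$ at $\sigma=\frac12$. Their maximum $\pi$ equals $\pi_1$ on the first half and $\pi_2$ on the second, and $\frac12(1-\sigma)\le\pi\le1-\sigma$.

LEMMA 2.2. *Let $\delta$ be sufficiently small. For vectors $a,a',c$, there are unique $p,q$ such that the solution of*

$$\zeta_0=a,\qquad \zeta_t=\zeta_{t-1}-\alpha_t\big[(1-\theta_t)p+\theta_tq+\mu_0(\zeta_t+c)\big]$$

*satisfies $\zeta_{m_k}=a'$ and $\bar\zeta_{m_k}=0$. The vectors $p,q,\zeta_t$ are linear combinations of $a,a',c$ with bounded coefficients independent of $a,a',c$. With $R=\|a\|+\|a'\|+\|c\|$ and absolute implied constants,*

$$p=3a+a'+O(\delta R),\qquad q=-a-3a'+O(\delta R),$$

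$$\hat\zeta_t=\pi_1(\sigma_t)a-\pi_2(\sigma_t)a'+O(\delta R),$$

$$\hat\zeta_{t+1}-\hat\zeta_t=\alpha_{t+1}\big[\pi_1'(\sigma_t)a-\pi_2'(\sigma_t)a'+O(\delta R)\big]\qquad(\tfrac14\le\sigma_t<1).$$

*Proof.* For arbitrary $p,q$, let $R'=\|a\|+\|c\|+\|p\|+\|q\|$. The recursion gives $\zeta_t=O(R')$, and hence

$$\zeta_t=\zeta(\sigma_t)+O(\delta R'),\qquad \zeta(\sigma):=a-\min\{\sigma,\tfrac12\}p-\max\{\sigma-\tfrac12,0\}q.$$

Since $\zeta(\cdot)$ is $R'$-Lipschitz and $\alpha_i\le\delta$, both $\bar\zeta_t$ and $\hat\zeta_t$ equal $Z(\sigma_t)+O(\delta R')$, where $Z(\sigma)=\sigma^{-1}\int_0^\sigma\zeta$. The two end conditions thus form a linear system whose scalar coefficients are within $O(\delta)$ of those of

$$a-\tfrac12p-\tfrac12q=a',\qquad a-\tfrac38p-\tfrac18q=0.$$

This system is nonsingular, with solution $(3a+a',-a-3a')$. For that solution, integration gives $Z=\pi_1a-\pi_2a'$. The last estimate follows from (2.1), $\alpha_t\le\alpha_{t+1}$ and $Z'=(\zeta-Z)/\sigma$. □

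## 3. Lower Bound Analysis.

To see the idea, apply Lemma 2.2 with $a=e_k$ and $a'=e_{k+1}$, and ignore the errors. The required gradients are those of the single convex function

$$\max_j\max\{3x_j+x_{j+1},\ -x_j-3x_{j+1}\}.$$

Each inner loop then outputs the minimizer $0$, while its auxiliary point moves from $e_k$ to $e_{k+1}$ without shrinking.

The next lemma makes this exact, with the auxiliary point at $r_ke_k$. A fraction $O(1/K)$ of $r_k^2$ is lost in each loop, but motion of the outer iterates can replenish it. The stored energy also allows small forces $s^k$ to act on the outer iterates, and these forces need not be monotone.

LEMMA 3.1. *There are absolute constants $C_0,C_1,K_0,\mu_*\ge3$ with the following property. Let $K\ge K_0$, $\ell=C_0/K$, $\tau\in[C_1\ell,\frac14]$, $\mu\ge\mu_*$ and $L=2+\mu+\mu_0$. Let $A_0\in\mathbb R^{d\times d}$ satisfy $A_0^{\mathsf T}A_0\preceq\mu I$. Suppose that $r_0,\dots,r_n>0$ and $u^k,\Lambda^k,s^k\in\mathbb R^d$ satisfy, with $\Delta^k=u^{k+1}-u^k$ and for $0\le k,k'\le n$,*

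$$L\Delta^k=A_0^{\mathsf T}(\Lambda^k-A_0u^k)-s^k,\qquad \Lambda^{k+1}=\Lambda^k-\rho A_0u^{k+1}, \tag{3.1}$$

$$\|\Delta^k\|,\ \|s^k\|\le7\sqrt\ell\,r_k,\qquad |\langle s^k,u^{k'}\rangle|\le\ell r_k^2/10, \tag{3.2}$$

$$|r_{k+1}^2-r_k^2|\le6\ell r_k^2,\qquad r_{k+1}^2\le(1-6\ell)r_k^2+\|\Delta^k\|^2\qquad(k<n). \tag{3.3}$$

*Then there is a test problem, with $\mathcal M$ diagonal with entries $\mu_0$ and $\mu$, such that*

$$0<2E\le(1+\mu_0)r_0^2+L\|u^0\|^2+\|\Lambda^0\|^2/\rho,\qquad \|Ax^{n+1}\|^2\ge\frac{\mu\tau^2r_n^2}{4(1+\mu)^2}, \tag{3.4}$$

*and, for every probability vector $\omega$,*

$$f\Big(\sum_{k=1}^{n+1}\omega_kx^k\Big)\ge r_n^2\Big(\omega_{n+1}\frac{1-3\tau^2}{2}-4\ell\Big). \tag{3.5}$$

*If $d=0$, any positive $\mu\ge\mu_0$ is allowed.*

*Proof.* Put $\kappa=\sqrt\ell+\delta/\ell+1/\mu$, omitting the last term if $d=0$. All implied constants below are absolute. Choosing $\mu_*$ and $C_0$ large, and then $K_0$ large, makes $\kappa$ as small as needed.

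The variable has four blocks,

$$x=(x_{\rm I},x_{\rm II},x_{\rm III},x_{\rm IV})\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n+1}\times\mathbb R.$$

Set

$$Ax=(A_0x_{\rm I},\sqrt\mu\,x_{\rm IV}),\qquad \mathcal M=\operatorname{diag}(\mu I,\mu_0I,\mu_0I,\mu).$$

We will prescribe gradients so that (2.4) produces, for $0\le k\le n$,

$$x^k=(u^k,u^k,v^k,0),\qquad \breve x^k=(u^k+o^k,\ u^k-o^k,\ r_ke_k,\ 0),\qquad \lambda^k=(\Lambda^k,0). \tag{3.6}$$

Here $v^0=r_0e_0$, $v^{k+1}=-\ell r_ke_{k+1}$ and $o^0=0$; the remaining offsets $o^k$ are chosen below. The bound on $E$ is immediate. By (3.1), $h^k=(-L\Delta^k-s^k,0,0,0)$.

**Step 1: the trajectory in a loop $k<n$.** Write $r=r_k$, and assume inductively that $\|o^k\|\le\sqrt\ell\,r$. We describe the inner iterates by $\zeta_t=z_t-x^{k+1}$. Block IV receives zero gradient and stays at zero.

In block III, apply Lemma 2.2 with

$$a=r(e_k+\ell e_{k+1}),\qquad a'=(r_{k+1}+\ell r)e_{k+1},\qquad c=v^{k+1}-v^k,$$

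and call the resulting gradients $p,q$.

In block II, take a trial vector $o$ and apply Lemma 2.2 to $(-\Delta^k-o^k,\,-o,\,\Delta^k)$. This gives $\zeta_t^{\rm II}$ and gradients $G_t=(1-\theta_t)P+\theta_tQ$.

In block I, use the gradient $s^k-G_t$. Then (2.4) reads

$$\zeta^{\rm I}_0=o^k-\Delta^k,\qquad (1+\mu\alpha_t)\zeta^{\rm I}_t=\zeta^{\rm I}_{t-1}+\alpha_t\big[G_t+(2+\mu_0)\Delta^k\big].$$

Since $\prod_{i\le t}(1+\mu\alpha_i)\ge1+\mu\sigma_t$, we have

$$\|\zeta^{\rm I}_t\|\le\frac{\|\zeta_0^{\rm I}\|}{1+\mu\sigma_t}+\frac1\mu\max_i\|G_i+(2+\mu_0)\Delta^k\|. \tag{3.7}$$

By this estimate and linearity, the affine map $o\mapsto\zeta^{\rm I}_{m_k}$ has Lipschitz constant $O(1/\mu)$ and value $O(\sqrt\ell\,r/\mu)$ at zero. Let $o^{k+1}$ be its fixed point. Then $o^{k+1}=O(\sqrt\ell\,r/\mu)$, which continues the induction. Summing the recursions of blocks I and II gives

$$\mu\bar\zeta^{\rm I}_{m_k}=-\zeta^{\rm I}_{m_k}-\zeta^{\rm II}_{m_k}=0.$$

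Hence (3.6) holds at $k+1$.

**Step 2: estimates along this trajectory.** Denote the query points $\hat z_t$ by $x_{k,t}$, and the prescribed gradients by

$$g_{k,t}=\big(s^k-G_t,\ G_t,\ (1-\theta_t)p+\theta_tq,\ 0\big).$$

Below, $\pi_1,\pi_2,\pi$ are evaluated at $\sigma_t$. The third blocks lie in $\operatorname{span}\{e_k,e_{k+1}\}$, and Lemma 2.2 gives

$$(x_{k,t})_{\rm III}=r\big[\pi_1e_k-(\pi_2+\ell)e_{k+1}+O(\ell\pi+\delta)\big], \tag{3.8}$$

$$(g_{k,t})_{\rm III}=r\big[(3-4\theta_t)e_k+(1-4\theta_t)e_{k+1}+O(\ell)\big]. \tag{3.9}$$

We also have $G_t,\zeta_t^{\rm I},\zeta_t^{\rm II}=O(\sqrt\ell\,r)$. For $\sigma_t\ge\frac14$, (3.7) and $\bar\zeta^{\rm I}_{m_k}=0$ yield

$$\sigma_t\hat\zeta_t^{\rm I}=-\sum_{i>t}\alpha_i\zeta_i^{\rm I}-\alpha_t(\zeta_t^{\rm I}-\zeta_{t-1}^{\rm I})=O\big(\sqrt\ell\,r(\pi/\mu+\delta)\big).$$

Put $D_t=\hat\zeta^{\rm II}_t-\hat\zeta^{\rm I}_t$. It follows that, for all $t$,

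$$\hat\zeta^{\rm I}_t,\ D_t=O\big(\sqrt\ell\,r(\pi+\delta)\big). \tag{3.10}$$

Since $o^k,o^{k+1}=O(\sqrt\ell\,r/\mu)$, for $|\sigma_t-\frac12|\le2\delta$ we further have

$$D_t=-\tfrac14\Delta^k+O(\kappa\sqrt\ell\,r),\qquad Q-P=4\Delta^k+O(\kappa\sqrt\ell\,r). \tag{3.11}$$

**Step 3: a convex function for this loop.** Let $J=(P-Q,\ Q-P,\ q-p,\ 0)$. Then

$$g_{k,t}=g_{k,m_k}+(\theta_t-1)J,\qquad \|J\|^2=(32+O(\ell))r^2.$$

Set

$$\xi_t=\langle J,x_{k,t}\rangle=\langle Q-P,D_t\rangle+\langle q-p,(x_{k,t})_{\rm III}\rangle.$$

By (3.8)–(3.10),

$$\xi_t=4r^2\big[\pi_2-\pi_1+\ell+O(\ell\pi+\kappa\ell)\big]. \tag{3.12}$$

For $\sigma_t\in[0.4,0.6]$, (2.1) gives $D_{t+1}-D_t=O(\alpha_{t+1}\sqrt\ell\,r)$. Therefore, by Lemma 2.2,

$$\xi_{t+1}-\xi_t=4r^2\alpha_{t+1}\big[(\pi_2-\pi_1)'(\sigma_t)+O(\ell)\big]>0. \tag{3.13}$$

Indeed, this derivative equals $2$ for $\sigma\le\frac12$ and $\sigma^{-2}-2$ afterwards.

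Let $t_-$ be the last index with $\theta_t=0$, and $t_+$ the first with $\theta_t=1$. For $t_-\le t\le t_+$, we have $|\sigma_t-\frac12|\le2\delta$. Hence (3.11) and Lemma 2.2 give

$$\begin{aligned}\xi_t&=-\|\Delta^k\|^2-4\big\langle a+a',\ v^{k+1}+\tfrac14(a-a')\big\rangle+O(\kappa\ell r^2)\\&=r_{k+1}^2-(1-6\ell)r^2-\|\Delta^k\|^2+O(\kappa\ell r^2).\end{aligned}$$

By (3.2) and (3.3),

$$-O(\ell r^2)\le\xi_t\le O(\kappa\ell r^2)\qquad(t_-\le t\le t_+). \tag{3.14}$$

If $\sigma_t\le0.4$, then (3.12) gives $\xi_t\le-r^2/2$. If $\sigma_t\ge0.6$, then $\pi_2-\pi_1\ge\pi/3$, and (3.12) gives $\xi_t\ge3\ell r^2$. Together with (3.13) and (3.14), this shows that $\xi_t\le\xi_{t_-}$ for $t\le t_-$ and $\xi_t\ge\xi_{t_+}$ for $t\ge t_+$.

Let $\psi'$ interpolate the points $(\xi_t,\theta_t-1)$, $t_-\le t\le t_+$, piecewise linearly, and be constant outside their range. Let $\psi$ be its primitive that vanishes on $[\xi_{t_+},\infty)$. Then

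$$f_k(x)=\langle g_{k,m_k},x\rangle+\psi(\langle J,x\rangle)-\ell r^2$$

is convex, and $\nabla f_k(x_{k,t})=g_{k,t}$ for every $t$. Since $\theta_{t+1}-\theta_t\le\alpha_{t+1}/(2\delta)$, (3.13) bounds the Lipschitz constant of $\nabla f_k$ by

$$\frac{32+O(\ell)}{2\delta\,(8-O(\ell))}\le\frac3\delta\le\nu.$$

Define

$$f^*_{k,t}:=\langle g_{k,t},x_{k,t}\rangle-f_k(x_{k,t})=\ell r^2-\int_{\xi_t}^\infty\xi\,\psi''(\xi)\,d\xi.$$

The integral vanishes if $\theta_t=1$, and otherwise $\pi\ge\frac15$. So (3.14) implies

$$(1-O(\kappa))\ell r^2\le f^*_{k,t}\le\ell r^2+O(\ell\pi r^2). \tag{3.15}$$

**Step 4: the last loop.** For $k=n$, use the constant gradient and affine function

$$g_{n,t}=g_n=\big(0,\ 0,\ (1+\tau)r_ne_n,\ -\tau r_n\big),\qquad f_n(x)=\langle g_n,x\rangle-\ell r_n^2.$$

Thus $f^*_{n,t}=\ell r_n^2$. Since $h^n=O(\mu\sqrt\ell\,r_n)$, the argument for (3.7) keeps blocks I and II within $O(\sqrt\ell\,r_n)$ of $u^n$. As in Lemma 2.2,

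$$(x_{n,t})_{\rm III}=\varpi_tr_ne_n,\qquad \varpi_t=1-\tfrac12(1+\tau)\sigma_t+O(\delta)\in[\tfrac13,2],$$

and $x^{n+1}_{\rm III}=(\frac{1-\tau}2+O(\delta))r_ne_n$. In block IV, the $t$-th inner iterate is

$$\frac{\tau r_n}{\mu}\Big(1-\prod_{i\le t}(1+\mu\alpha_i)^{-1}\Big)\in\Big[\frac{\tau r_n\sigma_t}{1+\mu},\ \tau r_n\Big].$$

Since $\sum_t\alpha_t\sigma_t\ge\frac12$, this gives the second inequality in (3.4).

**Step 5: one function for all loops.** We verify (2.5) for the triples $(x_{k,t},g_{k,t},f_k(x_{k,t}))$ and $(0,0,0)$. Within a loop it holds because $f_k$ is convex and $\nu$-smooth. For $j\ne k$, we claim that

$$f_k(x_{k,t})-\langle g_{j,i},x_{k,t}\rangle+f^*_{j,i}\ge0.7\,\ell\,(r_k^2+r_j^2). \tag{3.16}$$

First let $k<n$. For any $j$, including $j=k$, (3.2) and (3.10) bound the absolute contribution of blocks I and II to $\langle g_{j,i},x_{k,t}\rangle$ by

$$0.1\,\ell r_j^2+O\big(\ell r_jr_k(\pi+\delta)\big)\le(0.1+O(\kappa))\ell r_j^2+O(\kappa)(\pi+\ell)r_k^2.$$

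Here we used $\ell r_jr_k(\pi+\delta)\le\ell^{3/2}r_j^2+\ell^{1/2}r_k^2(\pi+\delta)^2$.

For $j=k$ and $i=t$, block III contributes

$$r_k^2\big[(3-4\theta_t)\pi_1+(4\theta_t-1)(\pi_2+\ell)+O(\kappa)(\pi+\ell)\big]\ge(1-O(\kappa))(2\pi+3\ell)r_k^2.$$

If $\theta_t=1$, this follows from $\pi=\pi_2$. Otherwise $\ell=O(\kappa\pi)$, and either $\theta_t=0$ and $\pi=\pi_1$, or $\pi_1,\pi_2=\pi+O(\delta)$.

For $j\ne k$, block III contributes only when $j=k\pm1$. Up to $O(\ell r_k)$, the $e_k$-coefficient of $g_{k-1,i}$ lies in $[-3r_k,r_k]$, and the $e_{k+1}$-coefficient of $g_{k+1,i}$ lies in $[-r_k,3r_k]$. The latter also holds when $k+1=n$. By (3.8), the contribution is at most $(1+O(\kappa))(\pi+\ell)r_k^2$.

Combining these bounds with (3.15) gives

$$f_k(x_{k,t})\ge1.8(\pi+\ell)r_k^2,\qquad \langle g_{j,i},x_{k,t}\rangle-f^*_{j,i}\le1.1(\pi+\ell)r_k^2-0.8\,\ell r_j^2.$$

This proves (3.16) for $k<n$.

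For $k=n$, blocks I and II contribute at most $0.1\ell r_j^2+O(\ell r_jr_n)\le0.2\ell r_j^2+O(\ell r_n^2)$. Thus

$$\langle g_{j,i},x_{n,t}\rangle-f^*_{j,i}\le(\varpi_t+O(\ell))r_n^2-0.7\,\ell r_j^2,$$

while

$$f_n(x_{n,t})\ge\big((1+\tau)\varpi_t-\tau^2-\ell\big)r_n^2\ge\big(\varpi_t+\tau/12-\ell\big)r_n^2.$$

So (3.16) holds if $C_1$ is large. Enlarge $K_0$ so that $C_1\ell\le\frac14$.

Now $\|g_{k,t}\|=O(r_k)$, so the right side of (2.5) is $O(\kappa\ell(r_k^2+r_j^2))$. Hence (3.16) implies (2.5). Pairs involving the origin are covered as well, since $f_k(x_{k,t})$ and $f^*_{k,t}$ are both at least $0.7\ell r_k^2$.

Lemma 2.1 provides a convex $\nu$-smooth $f$ with $f(0)=0$ and $\nabla f(0)=0$, on which the algorithm follows the prescribed trajectory. Finally, $f\ge f_n$ because $f_n$ is a tangent plane, and

$$\langle g_n,x^k\rangle\ge-2\ell r_n^2\quad(1\le k\le n),\qquad \langle g_n,x^{n+1}\rangle\ge\Big(\frac{1-3\tau^2}2-\ell\Big)r_n^2.$$

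These inequalities give (3.5). □

Without replenishment, the lemma already shows that (2.3) cannot be improved on the time scale $K$.

THEOREM 3.2. *Let $\mathcal M=\mu_0I$ with $\mu_0>0$. There is an absolute constant $C$ such that, for every $T\ge1$ and every probability vector $\omega\in\mathbb R^T$:*

*(a) some test problem with $E=1$ satisfies*

$$\sum_{k=1}^T|f(x^k)-\omega_k|\le CT/K;$$

*(b) if $\omega_T=\max_k\omega_k$, then, with the supremum over test problems of all dimensions with $E=1$,*

$$(1-CT/K)\,\omega_T\le\sup f\Big(\sum_{k=1}^T\omega_kx^k\Big)\le\omega_T.$$

*Proof.* The upper bound in (b) follows from convexity and (2.3). If $T/K$ exceeds an absolute constant, the other claims follow from (2.3) by enlarging $C$. So assume that $T/K$ is small.

For $1\le j\le T$, apply Lemma 3.1 with

$$d=0,\qquad \mu=\mu_0,\qquad n=j-1,\qquad \tau=C_1\ell,\qquad r_k^2=(1-6\ell)^kr_0^2.$$

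Then $r_n^2\ge2E(1-O(T/K))$. For $j=T$, (3.5) and $\omega_T\ge1/T$ prove (b). For general $j$, (3.5) gives $f(x^j)\ge(1-O(T/K))E$.

Scale the $j$-th problem to have energy $\omega_j$, omitting it if $\omega_j=0$, and take the direct sum. The algorithm acts separately on the summands, so $f(x^j)\ge(1-O(T/K))\omega_j$ for all $j$. Since $\sum_jf(x^j)\le1$ by (2.3), part (a) follows. □

Thus, as $T/K\to0$, the ergodic bound $E/T$ is exact and the worst-case error of the last iterate tends to $E$. Uniform averaging is then optimal among nondecreasing weights. For example, averaging only the last two thirds of the iterates costs a factor $3/2$.

For $T\gg K$, we replenish the stored energy from slow rotations. The forces $s^k$ start faster and faster rotations as the final iteration approaches, and each new rotation in turn feeds the store.

THEOREM 3.3. *Let $\mu\ge\mu_*\gamma$. There are $\epsilon\in(0,\frac12]$ and $c,K_1>0$, depending only on $\rho$ and $\mu/\gamma$, with the following property. If $K\ge K_1$, then for every $T\ge1$ there is a test problem of dimension $O(T)$, with $E>0$ and $\mathcal M$ diagonal with entries $\mu_0$ and $\mu$, such that*

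$$\min\big\{f(x^T),\ \beta\|Ax^T\|^2\big\}\ge c\,E\,\Big(1+\frac TK\Big)^{-1+\epsilon}. \tag{3.17}$$

*Proof.* Implied constants may now depend on $\rho$ and $\mu$, but not on $\epsilon\le\frac12$. Put $n=T-1$ and $\tau=\frac14$. By (3.4) and (3.5), it suffices to find data for Lemma 3.1 with $r_n^2\ge cE(1+\ell n)^{-1+\epsilon}$. If $n<2/\ell$, take $d=0$ and $r_k^2=(1-6\ell)^k$. Assume from now on that $n\ge2/\ell$.

**Step 1: the rotations.** Let $j_0<j_1$ be the least integers with $2^{j_0}\ge1/\ell$ and $2^{j_1}\ge n+1$, respectively. For $j_0\le j\le j_1$, put

$$p_j=2^{-j}/8,\qquad a_j=\sqrt{Lp_j}.$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $A_0=\operatorname{diag}(a_j)$ act on $\mathbb C^{j_1-j_0+1}$. For large $K_1$, we have $a_j^2\le\mu$, and

$$(q-1)^2+p_j\big((1+\rho)q-1\big)=0$$

has a nonreal root $q_j$. Evaluating this polynomial at $0$ and $1$ gives

$$|q_j|^2=1-p_j,\qquad |q_j-1|^2=\rho p_j.$$

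Define $b_j>0$ by $\sum_{i=j}^{j_1}b_i^2=2^{-\epsilon j}$. Then $b_j^2\le\epsilon2^{-\epsilon j}$ for $j<j_1$.

Fix a $C^2$ function $\varphi$ with values in $[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. In coordinate $j$, write $\varphi_k=\varphi((n-k)/2^j)$ and set

$$\Lambda_j^k=\frac{a_jb_j}{p_j}\varphi_kq_j^{k-n}\quad(-1\le k\le n+1),\qquad u_j^k=\frac{\Lambda_j^{k-1}-\Lambda_j^k}{\rho a_j}\quad(0\le k\le n+1).$$

The second equation in (3.1) holds, and we define $s^k$ by the first. Substitution gives

$$\Delta_j^k=-\frac{b_jq_j^{k-n-1}}{\rho p_j}\Big[(q_j-1)^2\varphi_k+q_j^2(\varphi_{k+1}-\varphi_k)-(\varphi_k-\varphi_{k-1})\Big],$$

$$s_j^k=\frac{Lb_jq_j^{k-n}}{\rho p_j}\Big[q_j(\varphi_{k+1}-\varphi_k)-\overline{q_j}(\varphi_k-\varphi_{k-1})\Big].$$

Hence $\Delta_j^k=0$ if $n-k>2^{j+1}$, and $s_j^k=0$ unless $2^j\le n-k\le2^{j+1}$. For $0\le n-k\le2^{j+1}$ and large $K_1$, we have $1\le|q_j|^{2(k-n-1)}\le1.3$, because $e^{1/4}<1.3$.

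The first and second differences of $\varphi_k$ are $O(p_j)$ and $O(p_j^2)$. Consequently,

$$|\Delta_j^k|=b_j|q_j|^{k-n-1}\big(\varphi_k+O(\sqrt{p_j})\big),\quad |s_j^k|=O(b_j\sqrt{p_j}),\quad |u_j^k|+|\Lambda_j^k|=O(b_j/\sqrt{p_j}). \tag{3.18}$$

**Step 2: conditions (3.2) and (3.3).** Set

$$V_k=\max\{n-k,2^{j_0}\}^{-\epsilon},\qquad r_k^2=\frac{V_k}{20\ell}.$$

Then $1\le r_{k+1}^2/r_k^2\le1+\ell$.

Given $k$, let $j\ge j_0$ be least with $2^j\ge n-k$. Then $2^{-\epsilon j}\le V_k\le2^\epsilon2^{-\epsilon j}$. Coordinates $i\ge j$ have cutoff equal to $1$, and coordinates $i\le j-2$ have $\Delta_i^k=0$. So, for large $K_1$, (3.18) gives

$$0.9\cdot2^{-\epsilon j}\le\|\Delta^k\|^2\le1.4\cdot2^{\epsilon}2^{-\epsilon j}.$$

Therefore

$$10\ell r_k^2=\tfrac12V_k\le\|\Delta^k\|^2\le2V_k=40\ell r_k^2.$$

This proves (3.3) and the bound on $\Delta^k$ in (3.2).

At most two coordinates $i$ have $s_i^k\ne0$. They satisfy $2^i\le n-k\le2^{i+1}$, so $i<j_1$ and $b_i^2\le2\epsilon V_k$. By (3.18), for all $k,k'$,

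$$\|s^k\|^2+|\langle s^k,u^{k'}\rangle|\le C\epsilon V_k=20C\epsilon\,\ell r_k^2,$$

where $C$ depends only on $\rho$ and $\mu$. Choosing $\epsilon=\min\{\frac12,1/(200C)\}$ completes (3.2).

**Step 3: the energy.** By (3.4), (3.18) and $1/\ell\le n$,

$$E=O\Big(r_0^2+\sum_jb_j^22^j\Big)=O(n^{1-\epsilon}).$$

On the other hand, $r_n^2=2^{-\epsilon j_0}/(20\ell)\ge\ell^{\epsilon-1}/40$. Hence $r_n^2\ge cE(\ell n)^{-1+\epsilon}$. □

REMARK 3.1. The objective error can be as slow as the constraint violation. Replace $f$ by $f+\langle\lambda^*,A\,\cdot\rangle$ and $\lambda^0$ by $\lambda^0+\lambda^*$. The iterates $x^k$ are unchanged, as is the initial energy relative to the new multiplier $\lambda^*$. If $\lambda^*$ points along $Ax^T$, the objective error is at least $\|\lambda^*\|\|Ax^T\|$.

REMARK 3.2. In a Hilbert space, one instance suffices. Scale the problem of Theorem 3.3 with $T=2^i$ to have energy $i^{-2}$, and take the Hilbert direct sum over $i\ge1$. The objective is convex and $\nu$-smooth, $A$ is bounded, and $E<\infty$. By (3.17),

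$$\limsup_{T\to\infty}\ T^{1/2-\epsilon/4}\|Ax^T\|=\infty.$$

For exact ADMM, in contrast, the violation is $o(T^{-1/2})$ in Hilbert spaces [5].

## 4. Nonergodic Convergence Analysis.

We return to the general problem (1.1) and take $m_k\equiv m$. In this section, positive constants $c,C$ depend only on $m,\beta,\rho,\chi$ and $\|B\|$. Write

$$w=(x,y,\lambda),\qquad \widetilde w^k=\big(x^{k+1},\ y^{k+1},\ \lambda^k-\beta(Ax^{k+1}+By^k-b)\big).$$

With the Lagrangian $\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle$, define

$$\Theta(w',w)=\mathcal L(x',y',\lambda)-\mathcal L(x,y,\lambda').$$

This function is antisymmetric, and $\Theta(\cdot,w^*)\ge0$ for a saddle point $w^*$. Put $W^k=(\breve x^k,w^k)$ and $[w]=(x,w)$. We use the seminorm $|(\breve x,w)|^2=\gamma\|\breve x\|^2+\|w\|_H^2$ and its semi-inner product, where, as in [2, (2.7)],

$$H=\begin{bmatrix}\mathcal D&&\\&\chi I+\frac{1-\rho}\rho\beta B^{\mathsf T}B&\frac{1-\rho}\rho B^{\mathsf T}\\&\frac{1-\rho}\rho B&\frac1{\rho\beta}I\end{bmatrix}\succeq0.$$

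Let $\phi=f+\langle h^k,\cdot\rangle+\frac12\|\cdot-x^k\|_{\mathcal M}^2$. With exact gradients, the estimate in the proof of [3, Lemma 3.1] reads, for $x\in\mathcal X$,

$$\begin{aligned}\sigma_t[\phi(\bar z_t)-\phi(x)]\le{}&\sigma_{t-1}[\phi(\bar z_{t-1})-\phi(x)]+\frac\gamma2\big(\|x-z_{t-1}\|^2-\|x-z_t\|^2\big)\\&-\frac{\alpha_t}2\|x-z_t\|_{\mathcal M}^2-\frac12\Big(\gamma-\frac{\nu\alpha_t^2}{\sigma_t}\Big)\|z_t-z_{t-1}\|^2.\end{aligned}$$

Assumption 2.2 gives $\nu\alpha_t^2/\sigma_t\le\gamma/2$. The last term is discarded in [2, 3]; we carry it along in [2, Corollary 3.1].

Next we apply [2, Lemma 3.3]. We factor $\chi$ so that the parameter $\tau$ there is strictly above $(2+\rho)/4$, which makes the coefficient of the squared residual positive. The result is that, for $k\ge1$ and all $w$ with $x\in\mathcal X$ and $y\in\mathcal Y$,

$$\Theta(\widetilde w^k,w)+d_k\le\tfrac12|W^k-[w]|^2-\tfrac12|W^{k+1}-[w]|^2+\varkappa_k-\varkappa_{k+1}. \tag{4.1}$$

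Here $\varkappa_k$ is the telescoping term of that lemma, which satisfies $0\le\varkappa_k\le C\|y^k-y^{k-1}\|^2$, and

$$d_k=\frac\gamma4\sum_t\|z_t-z_{t-1}\|^2+\frac12\|x^{k+1}-x^k\|_{\mathcal D}^2+c\|y^{k+1}-y^k\|^2+c\|Ax^{k+1}+By^{k+1}-b\|^2.$$

Taking $w=w^*$ shows that

$$\sum_{k\ge1}d_k\le E_1:=\tfrac12|W^1-[w^*]|^2+\varkappa_1.$$

On a test problem with $w^*=0$, we have $E_1\le E$.

THEOREM 4.1. *Let $m_k\equiv m$. There are $a,C>0$, depending only on $m,\beta,\rho,\chi$ and $\|B\|$, such that*

$$\|Ax^{T+1}+By^{T+1}-b\|^2\le CE_1T^{-a}\qquad(T\ge1).$$

*Proof.* Put $v^k=W^k-W^{k+1}$ and $\xi^k=[\widetilde w^k]-\frac12(W^k+W^{k+1})$. Both $\|\breve x^{k+1}-\breve x^k\|$ and $\|x^{k+1}-\breve x^k\|$ are at most $\sum_t\|z_t-z_{t-1}\|$. Together with the multiplier update, this gives

$$|v^k|^2+|\xi^k|^2+\varkappa_{k+1}\le Cd_k. \tag{4.2}$$

Let $\Phi_{k,l}=\frac12|W^k-W^l|^2+\varkappa_k+\varkappa_l$. Add (4.1) at $k$ with $w=\widetilde w^l$ to (4.1) at $l$ with $w=\widetilde w^k$. By antisymmetry,

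$$\Phi_{k+1,l+1}+d_k\le\Phi_{k,l}-\langle v^k,\xi^l\rangle-\langle v^l,\xi^k\rangle. \tag{4.3}$$

Define $S(n)=\sum_{T-n<k\le T}d_k$. Let $2n\le T$ and $1\le p\le n/2-1$. The interval $(T-2n,T-n]$ contains a block $k_0-p-1,\dots,k_0-1$ on which the $d_k$ have sum

$$q\le\frac{4p}{n}\big(S(2n)-S(n)\big).$$

Put $S=\sum_{k=k_0}^Td_k\ge S(n)$. By (4.2), $\Phi_{k,l}\le Cpq$ for $k,l\in[k_0-p,k_0]$. Summing (4.3) along diagonals and using (4.2) therefore gives

$$|W^k-W^l|^2\le C(pq+S)\qquad\big(k,l\in[k_0-p,T+1],\ |k-l|\le p\big). \tag{4.4}$$

Now sum (4.3) over $k_0\le k\le T$ and $k-p\le l<k$, and divide by $p$. Each $\xi^i$ is paired with at most two sums of at most $p$ consecutive $v$'s. These sums telescope and are bounded by (4.4). Hence

$$S\le Cpq+\frac Cp\sqrt{pq+S}\sum_{i=k_0-p}^T|\xi^i|\le Cpq+\frac{C'\sqrt n}{p}(pq+S).$$

Choose $p=\lceil2C'\sqrt n\rceil$, which is admissible once $n$ is at least a constant $n_0$. Then

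$$S(n)\le S\le Cpq\le C''\big(S(2n)-S(n)\big),$$

so $S(n)\le\frac{C''}{1+C''}S(2n)$. Iterating over $n=n_0,2n_0,4n_0,\dots$ yields $d_T\le CT^{-a}E_1$ with $a=\log_2(1+1/C'')$. Values $T<2n_0$ are covered by enlarging $C$. □

## 5. Concluding Remarks.

The averaging in the convergence theorem of [2] cannot be removed at the usual price of a square root. For $T\ll K$, the worst-case last iterate gains essentially nothing from the iterations before it. For constant inner loops and the parameters of Theorem 3.3, its worst-case constraint violation lies between the orders $T^{-(1-\epsilon)/2}$ and $T^{-a/2}$. The examples involve neither noise nor the $y$-subproblem, so the loss comes from **xsub** itself.

Some questions remain open. We have not optimized $\epsilon$ or $a$, and the exact exponent is unknown. Theorem 3.3 requires $\mathcal M$ to have two well-separated eigenvalues, and we do not know whether the exponent $1/2$ is restored when $\mathcal M$ is a multiple of the identity. Both lower bounds require a large $K$, so they do not cover the conservative tuning $c_1=1/\nu$ used in the first experiment of [2].
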